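\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}

\title{Strong Duality in Constrained Reinforcement Learning\\ Needs No Convex Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that must maximize one reward while keeping several others above given levels faces a non-convex problem. Paternain, Chamon, Calvo-Fullana and Ribeiro showed that this problem nevertheless has zero duality gap when the rewards are bounded and Slater's condition holds. Their proof, like the others we know of, passes to occupation measures, uses the fact that these form a convex set, and then appeals to convex duality. We give a direct proof, about a page long, with none of these steps. Every policy either violates a constraint or fails to exceed the optimal value. We reweight the policy by the advantage function of a reward on which it falls short, and repeat. The frequencies with which the rewards are selected yield an optimal Lagrange multiplier. The proof rests on a telescoping sum, a scalar inequality and the Bolzano--Weierstrass theorem, and it holds on arbitrary measurable state and action spaces.
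\end{abstract}

\section{Introduction}

A learning agent is rarely judged by a single number. It may have to reach a goal while also saving energy and avoiding unsafe regions. Such requirements are most naturally stated as constraints, whereas reinforcement learning (RL) algorithms are built to maximize one reward. Lagrangian duality connects the two by replacing the constraints with a weighted sum of rewards. Since values are not concave functions of the policy, it is not evident that any choice of weights recovers the constrained optimal value.

The main theorem of Paternain et al.~\cite[Theorem~1]{paternain} says that some choice does. Its proof reduces the claim to two outside results: the convexity of the set of occupation measures of stationary policies~\cite{borkar}, and the duality theorem for problems with a concave perturbation function~\cite{rockafellar}. In this note we construct the weights without either result or any substitute for them. Specifically:
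\begin{enumerate}
\item We prove the theorem in full by working on the policies themselves. There are no occupation measures, no disintegration or Radon--Nikodym derivative, and no separation, minimax, fixed point or linear programming theorem.
\item We obtain an optimal multiplier by counting. Its $i$-th entry is a limit of the number of steps that a one-line iteration spends on constraint $i$, divided by the number it spends on the objective.
\item We use no compactness, densities or continuity in the model, and we do not assume that optimal policies exist.
\end{enumerate}

\subsection{Related Work}

The relevant work falls into three groups. \textbf{Occupation measures:} duality for constrained Markov decision processes is classically derived by making the problem linear in the occupation measure~\cite{borkar,piunovskiy,altman,hernandez}. The key step is that a mixture of occupation measures is again generated by a stationary policy; see~\cite[Lemmas~3 and~5]{feinberg} and~\cite{laroche} for general state spaces. The recent treatments that we are aware of follow the same route~\cite{lu,zaccaria,saxena}.

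\textbf{Multiplicative weights:} the idea of proving a minimax theorem by running a no-regret learner against a responding opponent is due to Freund and Schapire~\cite{freund}. Our update and the logarithmic estimate behind it are those of the Prod algorithm~\cite{cesabianchi}, in the mass-preserving form of~\cite{gaillard}. The prior weights $2^{-j}$ are the usual way of handling countably many experts. Running one learner per state and combining their guarantees through the performance difference identity~\cite{kakade} goes back to Even-Dar, Kakade and Mansour~\cite{evendar}; see also~\cite{agarwal,jonckheere}.

\textbf{Switching methods:} for convex programs, it is known that multipliers can be recovered from the steps that a subgradient method spends on each violated constraint~\cite{bayandina,nesterov}. The closest work in RL is the CRPO algorithm of Xu, Liang and Lan~\cite{xu}. It takes a natural policy gradient step on a violated constraint if there is one, and on the objective otherwise. They compare its iterates with an optimal feasible policy and obtain primal convergence rates. Our contribution is to observe that an iteration of this kind, compared with all policies at once, proves the zero duality gap theorem itself. The ingredients are thus known, but to our knowledge this proof is not.

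\section{Constrained Reinforcement Learning}
\label{S:problem}

The states and actions of the agent lie in measurable spaces $\calS$ and $\calA$. A policy $\pi$ is a probability kernel $\pi(da|s)$ from $\calS$ to $\calA$, and $\calP(\calS)$ denotes the set of all policies. Policies are therefore stationary and may be randomized. The initial state $s_0$ has a fixed law, and the system evolves by $a_t\sim\pi(\cdot|s_t)$ and $s_{t+1}\sim p(\cdot|s_t,a_t)$ for a transition kernel $p$. We write $\E_\pi$ for the resulting expectation. Given a discount factor $\gamma\in(0,1)$ and bounded measurable rewards $r_0,\dots,r_m\colon\calS\times\calA\to\setR$, let
\[
V_i(\pi)\triangleq\E_\pi\Big[\sum_{t=0}^\infty\gamma^t r_i(s_t,a_t)\Big],
\qquad V(\pi)\triangleq\big(V_0(\pi),\dots,V_m(\pi)\big).
\]
For specifications $c_1,\dots,c_m\in\setR$, the constrained RL problem is
\begin{equation}\label{P:primal}\tag{PI}
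P^\star\triangleq\sup_{\pi\in\calP(\calS)}V_0(\pi)
\quad\text{subject to}\quad V_i(\pi)\ge c_i,\quad i=1,\dots,m.
\end{equation}
\emph{Slater's condition} requires a policy $\bar\pi$ with $V_i(\bar\pi)>c_i$ for all $i=1,\dots,m$.

The setting of~\cite{paternain} is the special case in which $\calS$ and $\calA$ are compact subsets of Euclidean spaces and $p$ has a density. We write suprema where~\cite{paternain} writes maxima, because boundedness of the rewards does not guarantee attainment. The two agree whenever the maxima exist. Section~\ref{S:proof} states and proves the theorem, and Section~\ref{S:discussion} compares the proof with the classical one.

\section{Counting Shortfalls Yields an Optimal Multiplier}
\label{S:proof}

For $\lambda\in\setR^m_+$, the Lagrangian and the dual function of~\eqref{P:primal} are
\[
\calL(\pi,\lambda)\triangleq V_0(\pi)+\sum_{i=1}^m\lambda_i\big(V_i(\pi)-c_i\big),
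\qquad d(\lambda)\triangleq\sup_{\pi\in\calP(\calS)}\calL(\pi,\lambda),
\]
and the dual problem is
\begin{equation}\label{P:dual}\tag{DI}
D^\star\triangleq\inf_{\lambda\in\setR^m_+}d(\lambda).
\end{equation}
Every feasible $\pi$ satisfies $V_0(\pi)\le\calL(\pi,\lambda)\le d(\lambda)$, so $P^\star\le D^\star$.

To reverse this inequality we need one more object. Let $v_i^\pi(s)$ be the expected discounted sum of $r_i$ under $\pi$ when the initial state is $s$. The \emph{advantage function} is
\[
A_i^\pi(s,a)\triangleq r_i(s,a)+\gamma\int_\calS v_i^\pi(s')\,p(ds'|s,a)-v_i^\pi(s).
\]
It is measurable, and if $B>0$ bounds every $|r_i|$, then $|A_i^\pi|\le M\triangleq 2B/(1-\gamma)$.

\begin{theorem}[{\cite[Theorem 1]{paternain}}]\label{T:main}
If the rewards $r_0,\dots,r_m$ are bounded and~\eqref{P:primal} satisfies Slater's condition, then $P^\star=D^\star$.
\end{theorem}

The proof, which also shows that the infimum in~\eqref{P:dual} is attained, uses three standard facts. We verify them first.

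\begin{proposition}\label{T:facts}
For all policies $\pi,\sigma$, states $s$ and indices $i$,
\begin{gather}
\int_\calA A_i^\pi(s,a)\,\pi(da|s)=0, \label{E:centered}\\
V_i(\sigma)-V_i(\pi)=\sum_{t=0}^\infty\gamma^t\,\E_\sigma\big[A_i^\pi(s_t,a_t)\big]. \label{E:difference}
\end{gather}
For finitely many real numbers $x_k$ with $\sum_k x_k^2\le 1/4$,
\begin{equation}\label{E:sumprod}
\sum_k x_k\le\prod_k(1+x_k).
\end{equation}
\end{proposition}

\begin{proof}
Conditioning $v_i^\pi(s)$ on the first step gives~\eqref{E:centered}. The $t$-th term in~\eqref{E:difference} equals
$\E_\sigma[\gamma^t r_i(s_t,a_t)+\gamma^{t+1}v_i^\pi(s_{t+1})-\gamma^t v_i^\pi(s_t)]$.
Since $v_i^\pi$ is bounded, the series telescopes to $V_i(\sigma)-\E[v_i^\pi(s_0)]=V_i(\sigma)-V_i(\pi)$. Finally, $y\ge1+\log y$ for $y>0$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence $\prod_k(1+x_k)\ge1+\sum_k(x_k-x_k^2)\ge\sum_k x_k$.
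\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Put $c_0\triangleq P^\star$, which is finite. Every policy $\pi$ has a \emph{shortfall}, meaning an index $i\in\{0,\dots,m\}$ with $V_i(\pi)\le c_i$: take $i=0$ if $\pi$ is feasible, and a violated constraint otherwise.

Subsets of $\setR^{m+1}$ are separable, so there are policies $\sigma_1,\sigma_2,\dots$ whose value vectors are dense in $\{V(\pi):\pi\in\calP(\calS)\}$. Let $\pi_0(\cdot|s)\triangleq\sum_{j\ge1}2^{-j}\sigma_j(\cdot|s)$. Fix an integer $K\ge1$ and the step size $\eta\triangleq1/(2M\sqrt K)$. For $k=0,\dots,K-1$, choose a shortfall $i_k$ of $\pi_k$, write $A_k\triangleq A_{i_k}^{\pi_k}$, and set
\begin{equation}\label{E:update}
\pi_{k+1}(da|s)\triangleq\big(1+\eta A_k(s,a)\big)\,\pi_k(da|s).
\end{equation}
This is again a policy, since the factor is positive and the total mass is one by~\eqref{E:centered}.

We have $\sum_k(\eta A_k)^2\le1/4$ and $\sigma_j\le2^j\pi_0$. Thus, by~\eqref{E:sumprod}, for every $j$ and every state $s$,
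\begin{equation}\label{E:key}
\eta\int_\calA\sum_{k<K}A_k(s,a)\,\sigma_j(da|s)
\le2^j\int_\calA\prod_{k<K}\big(1+\eta A_k(s,a)\big)\,\pi_0(da|s)
=2^j\,\pi_K(\calA|s)=2^j.
\end{equation}
Let $\alpha_i^K$ be the fraction of the $K$ steps at which $i_k=i$. Using in turn $V_{i_k}(\pi_k)\le c_{i_k}$, the identity~\eqref{E:difference}, and~\eqref{E:key} at $s=s_t$, we get
\begin{align}
\sum_{i=0}^m\alpha_i^K\big(V_i(\sigma_j)-c_i\big)
&\le\frac1K\sum_{k<K}\big(V_{i_k}(\sigma_j)-V_{i_k}(\pi_k)\big)\notag\\
&=\frac1K\sum_{t=0}^\infty\gamma^t\,\E_{\sigma_j}\Big[\sum_{k<K}A_k(s_t,a_t)\Big]
\le\frac{2^{j+1}M}{(1-\gamma)\sqrt K}.\label{E:rate}
\end{align}
The probability vectors $\alpha^K\in\setR^{m+1}$ do not depend on $j$, and along a subsequence $K\to\infty$ they converge to a probability vector $\alpha$. Passing to the limit in~\eqref{E:rate} for each fixed $j$, and then using density, we obtain
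\begin{equation}\label{E:certificate}
\sum_{i=0}^m\alpha_i\big(V_i(\pi)-c_i\big)\le0\qquad\text{for all }\pi\in\calP(\calS).
\end{equation}
If $\alpha_0$ were zero, the Slater policy $\bar\pi$ would violate~\eqref{E:certificate}. We may therefore put $\lambda_i^\star\triangleq\alpha_i/\alpha_0\ge0$, and~\eqref{E:certificate} becomes $\calL(\pi,\lambda^\star)\le P^\star$ for all $\pi$. Hence $D^\star\le d(\lambda^\star)\le P^\star\le D^\star$.
\end{proof}

The heart of the proof is~\eqref{E:key}. The update multiplies the probability of an action by at least $\eta$ times its accumulated advantage, while the total probability stays equal to one. No fixed $\sigma_j$ can therefore keep a positive average advantage over the iterates. Non-convexity causes no difficulty, because we never need a policy whose value is an average of other values. In particular, nothing is claimed about the value of $\pi_0$, whose only role is to dominate each $\sigma_j$ up to a constant. When $\calA$ is finite, the uniform policy does this for all policies at once. The dense sequence is then unnecessary, and~\eqref{E:rate} holds for every policy with $|\calA|$ in place of $2^j$.

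The proof creates policies in only two ways, by a countable mixture and by the update~\eqref{E:update}. Both preserve the property of having a density on $\calA$. The same proof therefore applies if $\calP(\calS)$ is taken to contain only policies with densities, as the notation $\pi(a|s)$ in~\cite{paternain} may suggest.

\section{Discussion}
\label{S:discussion}

We have derived the zero duality gap theorem from the fact that one multiplicative update preserves total probability. For comparison, the leanest earlier argument that we know at this level of generality, once its citations are unfolded, has five steps:
\begin{enumerate}
\item Express the values through occupation measures and derive the flow equation that these satisfy.
\item Turn a convex combination of occupation measures into a stationary policy, by disintegration or by the Radon--Nikodym theorem.
\item Show that this policy has the intended occupation measure, for instance by proving uniqueness for the flow equation.
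\item Apply a separation or duality theorem to the resulting convex problem, and check the signs of the weights.
\item Normalize the weights using Slater's condition.
\end{enumerate}
Only the last step remains in our proof. The first four, including the two existence theorems they invoke, are replaced by the explicit computation~\eqref{E:update}--\eqref{E:rate} and a convergent subsequence in $\setR^{m+1}$. For finite models, step~2 is a division and the classical proof is also short once linear programming duality is granted. The saving is thus greatest on continuous spaces such as those of~\cite{paternain}.

The argument has limits. It does not establish the convexity of the set of occupation measures, which is useful for other purposes. The iteration uses $P^\star$ and exact advantage functions, so it is a device of proof and not a practical algorithm. Finally, we have not revisited the results of~\cite{paternain} on parametrized policies and dual descent, which take Theorem~\ref{T:main} as an input.

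\begin{thebibliography}{99}
\small

\bibitem{paternain}
S.~Paternain, L.~F.~O. Chamon, M.~Calvo-Fullana, and A.~Ribeiro,
``Constrained reinforcement learning has zero duality gap,''
in \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1910.13393.

\bibitem{borkar}
V.~S. Borkar,
``A convex analytic approach to Markov decision processes,''
\emph{Probability Theory and Related Fields}, vol.~78, 1988.

\bibitem{rockafellar}
R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{piunovskiy}
A.~B. Piunovskiy, \emph{Optimal Control of Random Sequences in Problems with Constraints}, Kluwer, 1997.

\bibitem{altman}
E.~Altman, \emph{Constrained Markov Decision Processes}, Chapman \& Hall/CRC, 1999.

\bibitem{hernandez}
O.~Hern\'andez-Lerma and J.~Gonz\'alez-Hern\'andez,
``Constrained Markov control processes in Borel spaces: the discounted case,''
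\emph{Mathematical Methods of Operations Research}, vol.~52, 2000.

\bibitem{feinberg}
E.~A. Feinberg, A.~Ja\'skiewicz, and A.~S. Nowak,
``Constrained discounted Markov decision processes with Borel state spaces,''
arXiv:1806.00190, version of March 2019.

\bibitem{laroche}
R.~Laroche, R.~Tachet des Combes, and J.~Buckman,
``Non-Markovian policies occupancy measures,'' arXiv:2205.13950, 2022.

\bibitem{lu}
M.~Lu, M.~Q. Lin, M.~Chen, and S.~Vaswani,
``Last-iterate convergence for constrained MDPs: From dual descent to primal-dual,''
arXiv:2610.39524, 2026, Appendix~L.

\bibitem{zaccaria}
V.~Zaccaria, P.~Jordan, T.~Ni, G.~A. Susto, and M.~Kamgarpour,
``Finite-time guarantees for constrained reinforcement learning under partial observability,''
arXiv:2610.21548, 2026, Appendix~D.2.

\bibitem{saxena}
N.~Saxena and V.~Aggarwal,
``Constrained bilevel reinforcement learning via approximate lower-level responses,''
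arXiv:2602.00282, 2026, Appendix~C.2.

\bibitem{freund}
Y.~Freund and R.~E. Schapire,
``Adaptive game playing using multiplicative weights,''
\emph{Games and Economic Behavior}, vol.~29, 1999.

\bibitem{cesabianchi}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz,
``Improved second-order bounds for prediction with expert advice,''
\emph{Machine Learning}, vol.~66, 2007.

\bibitem{gaillard}
P.~Gaillard, G.~Stoltz, and T.~van Erven,
``A second-order bound with excess losses,''
in \emph{Conference on Learning Theory}, 2014.

\bibitem{kakade}
S.~Kakade and J.~Langford,
``Approximately optimal approximate reinforcement learning,''
in \emph{International Conference on Machine Learning}, 2002.

\bibitem{evendar}
E.~Even-Dar, S.~M. Kakade, and Y.~Mansour,
``Online Markov decision processes,''
\emph{Mathematics of Operations Research}, vol.~34, 2009.

\bibitem{agarwal}
A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan,
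``On the theory of policy gradient methods: Optimality, approximation, and distribution shift,''
\emph{Journal of Machine Learning Research}, vol.~22, 2021.

\bibitem{jonckheere}
M.~Jonckheere, C.~Mignacco, and G.~Stoltz,
``Policy optimization via Adv2: Adversarial learning on advantage functions,''
arXiv:2310.16473, 2023.

\bibitem{bayandina}
A.~Bayandina, P.~Dvurechensky, A.~Gasnikov, F.~Stonyakin, and A.~Titov,
``Mirror descent and convex optimization problems with non-smooth inequality constraints,''
in \emph{Large-Scale and Distributed Optimization}, Springer, 2018.

\bibitem{nesterov}
Yu.~Nesterov,
``Primal subgradient methods with predefined step sizes,''
\emph{Journal of Optimization Theory and Applications}, 2024. arXiv:2311.13838.

\bibitem{xu}
T.~Xu, Y.~Liang, and G.~Lan,
``CRPO: A new approach for safe reinforcement learning with convergence guarantee,''
in \emph{International Conference on Machine Learning}, 2021. arXiv:2011.05869.

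\end{thebibliography}

\end{document}
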